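\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HOPT}{\mbox{\textup{H-OPT}}}
\newcommand{\PSEP}{P_{SEP}}

\title{On the NP-hardness of the Heuristic-OPT problem\\ for the Metric TSP by a direct reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that H-OPT is NP-hard. H-OPT is the linear program that Vercesi, Gualandi, Mastrolilli and Gambardella use to turn a vertex of the subtour polytope into a metric Travelling Salesman Problem (TSP) instance with a large integrality gap. Their hardness proof rests on the equivalence of optimization and separation, and hence on the ellipsoid method. We write down one explicit objective vector instead: it is the average of two tours if a given cubic graph is Hamiltonian, and its support contains no tour otherwise. A local modification turns this vector into a half-integer vertex of the subtour polytope. Hence the problem is NP-hard under many-one reductions, even on vertices.
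\end{abstract}

\section{Introduction}

The integrality gap of a linear relaxation can be studied one fractional solution at a time: we fix the solution and look for the costs that make it cheapest in comparison with all integer solutions. This is a linear program in the costs, with one constraint for each integer solution.

For the Metric TSP and its relaxation, the \emph{Subtour Elimination Problem (SEP)}, Benoit and Boyd \cite{BB} used such a program, called OPT, to find the exact gap of small instances. Vercesi, Gualandi, Mastrolilli and Gambardella \cite{VGMG} relaxed it to the \emph{Heuristic-OPT (H-OPT)} problem, on which they built a generator of hard TSP instances. Their main theoretical result is that H-OPT is NP-hard \cite[Lemma 3.1]{VGMG}. They show that separation over its feasible region is hard, and pass to optimization by the theorem of Gr\"otschel, Lov\'asz and Schrijver \cite{GLS}. That theorem does most of the work. It calls the optimization oracle on objective vectors generated by the ellipsoid method, which need not belong to the SEP polytope. The outcome is a Turing reduction to H-OPT with an unrestricted objective vector.

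In this paper, we prove the hardness directly, using no theory of linear programming. The only external result is the NP-completeness of the Hamiltonian cycle problem in 3-connected cubic graphs. The short argument of Section \ref{sec:points} replaces the whole of the earlier proof, the theorem of \cite{GLS} included. Since H-OPT is defined in \cite{VGMG} for vertices of the SEP polytope, we then add a second step that gives hardness under this restriction too. We know of no earlier proof for vertices.

Several ingredients come from earlier work. Kotzig \cite{Kotzig} showed that the line graph of a Hamiltonian cubic graph splits into two Hamiltonian cycles. We borrow his idea of letting the two cycles collect each chord at opposite ends; see also Alspach and Rosenfeld \cite{AR} for prisms. Papadimitriou and Yannakakis \cite{PY} proved that membership in the TSP polytope is NP-complete. Our first step should be seen as a variant of these classical results. Membership is trivial for a vertex of the SEP polytope, which lies in the TSP polytope only if it is integral, and so our second step works with approximate decompositions. It bounds the gap by averaging closed walks, as in Goemans \cite{Goemans} and Carr and Vempala \cite{CV}, and it uses the standard shrinking of edges of value one \cite{PR}. Its gadget is a long ladder. Ladders with the same edge values and three rungs appear in the proof by Finet and Drouin-Touchette \cite{FD} that comb separation is NP-hard.

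Section \ref{sec:background} defines the problem. Section \ref{sec:points} proves that it is NP-hard, and Section \ref{sec:vertices} carries the reduction over to vertices. Section \ref{sec:conclusions} contains closing remarks.

\section{Background material}\label{sec:background}

Graphs have \emph{nodes} and polytopes have \emph{vertices}. A \emph{tour} is a Hamiltonian cycle of the complete graph $K_n=(V,E)$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $x\in\mathbb{R}^E$ and a set of edges or a walk $W$, let $x(W)$ be the sum of $x$ over the edges of $W$, counted with multiplicity. The SEP polytope is
\[
\PSEP:=\{x\in[0,1]^E \mid x(\delta(\{v\}))=2\ \ \forall v\in V,\quad x(\delta(S))\ge 2\ \ \forall\, \emptyset\ne S\subsetneq V\}.
\]
A point is \emph{half-integer} if its entries lie in $\{0,\frac12,1\}$. For an objective vector $x$, the problem of \cite{VGMG} is
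\begin{align}
\HOPT(x):=\min\quad & c^Tx \notag\\
\mbox{s.t.}\quad & c(T)\ge 1 && \mbox{for every tour } T, \label{eq:tour}\\
& 0\le c_{ij}\le c_{ik}+c_{kj} && \mbox{for all distinct } i,j,k\in V. \label{eq:metric}
\end{align}
We call $c$ \emph{feasible} if it satisfies \eqref{eq:tour} and \eqref{eq:metric}. By \eqref{eq:metric}, skipping the repeated nodes of a closed walk does not increase its cost. Hence, for feasible $c$,
\begin{equation}\label{eq:walk}
c(W)\ge 1\qquad\mbox{for every closed walk $W$ that visits all nodes.}
\end{equation}

Garey, Johnson and Tarjan \cite{GJT} proved that it is NP-complete to decide whether a 3-connected cubic graph is Hamiltonian. From now on, $G$ is such a graph.

\section{The hardness of the Heuristic-OPT Problem}\label{sec:points}

\begin{theorem}\label{thm:points}
The H-OPT problem is NP-hard. More precisely, deciding whether $\HOPT(y)\ge1$ for a half-integer point $y\in\PSEP$ is NP-hard under many-one reductions.
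\end{theorem}

We build a graph $H$ from $G$. For each node $v$ of $G$, take two adjacent \emph{twins} $v$ and $v'$. For each edge $e=uv$ of $G$, take an \emph{edge node} $e$, adjacent to $u,v,u',v'$. The graph $H$ is 4-regular. Let $N$ be its number of nodes, so that it has $2N$ edges. The theorem follows from the next lemma.

\begin{lemma}\label{lem:H}
The graph $H$ has the following properties.
\begin{enumerate}[(i)]
\item If $G$ is Hamiltonian, the edges of $H$ split into two Hamiltonian cycles $T_1$ and $T_2$. In each of them, every edge node has one primed and one unprimed neighbour.
\item If $H$ is Hamiltonian, so is $G$.
\item Every cut of $H$ has at least four edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Orient a Hamiltonian cycle of $G$, and orient the remaining edges, the \emph{chords}, arbitrarily. At a node $v$, let $e$ and $f$ be the entering and the leaving edge of the cycle, and let $g$ be the chord. The seven edges of $H$ that meet $\{v,v'\}$ split into two paths from $e$ to $f$:
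\[
\begin{array}{lll}
P_v=(e,v,g,v',f), & Q_v=(e,v',v,f) & \mbox{if $v$ is the tail of $g$},\\[2pt]
P_v=(e,v,v',f), & Q_v=(e,v',g,v,f) & \mbox{if $v$ is the head of $g$}.
\end{array}
\]
Following the cycle, concatenate the paths $P_v$ into $T_1$ and the paths $Q_v$ into $T_2$. Both are Hamiltonian cycles, because $T_1$ collects each chord at its tail and $T_2$ collects it at its head. The claim on the neighbours can be read off the paths.

(ii) Follow a Hamiltonian cycle of $H$ and erase the primes. Each edge node $e$ occurs once, either between the two ends of $e$ or between two copies of one end. We thus get a closed walk of $G$ that visits every node and traverses each edge at most once. Its edges form a connected spanning subgraph with even degrees. As $G$ is cubic, this subgraph is a Hamiltonian cycle.

(iii) Twins are joined by four edge-disjoint paths, so suppose that the cut separates no twins. If both sides contain twins, it induces a cut of $G$. That cut has at least two edges, and each of the corresponding edge nodes has two neighbours on the opposite side. Otherwise, one side consists of edge nodes, which are pairwise non-adjacent and have degree four.
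\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:points}]
On the complete graph over the nodes of $H$, let $y$ be $\frac12$ on the edges of $H$ and $0$ elsewhere. By (iii), $y\in\PSEP$. If $G$ is Hamiltonian, then by (i) every feasible $c$ satisfies
\[
c^Ty=\tfrac12\bigl(c(T_1)+c(T_2)\bigr)\ge1 .
\]
If $G$ is not Hamiltonian, take the usual costs 1 and 2, rescaled:
\begin{equation}\label{eq:cost}
\hat c_{ij}=\begin{cases}1/(N+1) & \mbox{if $ij$ is an edge of $H$},\\ 2/(N+1) & \mbox{otherwise}.\end{cases}
\end{equation}
They satisfy \eqref{eq:metric}. They also satisfy \eqref{eq:tour}, since by (ii) at least one of the $N$ edges of any tour lies outside $H$. Hence $\HOPT(y)\le \hat c^Ty=N/(N+1)<1$.
\end{proof}

This completes the proof of what the argument in \cite{VGMG} establishes. If the objective vector is unrestricted, as it is there, even property (iii) can be omitted.

\section{A ladder construction for generating hard vertices}\label{sec:vertices}

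When $G$ is Hamiltonian, $y$ is the midpoint of two tours, so it is not a vertex. We now turn it into one, at an arbitrarily small loss in the lower bound.

\begin{theorem}\label{thm:vertices}
From $G$ one can construct in polynomial time a half-integer vertex $x$ of $\PSEP$ such that
\[
\HOPT(x)\ge\frac{2N+1}{2N+2}\quad\mbox{if $G$ is Hamiltonian},\qquad
\HOPT(x)\le\frac{2N}{2N+2}\quad\mbox{otherwise}.
\]
Hence, deciding whether $\HOPT(x)\ge\theta$ for a vertex $x$ of $\PSEP$ and a rational number $\theta$ is NP-hard under many-one reductions.
\end{theorem}

\paragraph{The ladders.}
Let $L=2N+1$, an odd number. Each edge $e=uv$ of $G$ gives two paths $(u,e,v)$ and $(u',e,v')$ of $H$. For each such path $(a,e,b)$, subdivide its two edges into the \emph{rails}
\[
(a,p_1,\dots,p_L,e)\qquad\mbox{and}\qquad(e,q_1,\dots,q_L,b),
\]
and add the \emph{rungs} $p_iq_i$ for $i=1,\dots,L$, as in Figure \ref{fig:ladder}. Let $V$ be the resulting set of $O(N^2)$ nodes. Define $x$ to be $1$ on the rungs, $\frac12$ on the rail edges and on the edges $vv'$, and $0$ on all other pairs of nodes.

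\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.2cm,every node/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node (p0) at (0,1) {$a$}; \node (p6) at (6,1) {$e$};
\node (q0) at (0,0) {$e$}; \node (q6) at (6,0) {$b$};
\foreach \i in {1,...,5}{
  \node (p\i) at (\i,1) {$p_{\i}$};
  \node (q\i) at (\i,0) {$q_{\i}$};
  \draw[very thick] (p\i)--(q\i);}
\foreach \i/\j in {0/1,1/2,2/3,3/4,4/5,5/6}{
  \draw[dashed] (p\i)--(p\j); \draw[dashed] (q\i)--(q\j);}
\end{tikzpicture}
\caption{A ladder with five rungs. The node $e$ is drawn twice. Solid edges have value $1$ and dashed edges have value $\frac12$.}
\label{fig:ladder}
\end{figure}

\begin{lemma}\label{lem:vertex}
The point $x$ is a vertex of $\PSEP$.
\end{lemma}

\begin{proof}
We first show that $x\in\PSEP$. Every node has weighted degree 2. Contracting an edge $pq$ of value 1, and adding up parallel values, preserves this property. It also preserves the existence of a cut of value less than 2. Indeed, if such a cut separates $p$ from $q$, then $q$ is not alone on its side, and moving $q$ to the side of $p$ does not increase the value. Now, in each ladder, contract the rungs. Consecutive rungs become joined with value 1, so we can contract them all into one node. This node is joined to $e$ with value 1, and we contract it into $e$. What remains is $y$, which has no cut of value less than 2. Hence $x$ has none.

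Next, suppose that $x\pm d\in\PSEP$. We must show that $d=0$. The vector $d$ vanishes where $x$ is 0 or 1, and $d(\delta(S))=0$ whenever $x(\delta(S))=2$. In particular, $d$ sums to zero at each node, so it alternates in sign along each rail. Fix a ladder and put $s=d_{ap_1}$ and $t=d_{eq_1}$. As $L$ is odd, $d_{p_Le}=-s$ and $d_{q_Lb}=-t$. Therefore $d$ sums to $s-t$ on the two edges from $e$ to its other ladder. Each of the sets
\[
S_1=\{p_1,p_2,q_1,q_2\},\qquad S_2=\{e,p_1,\dots,p_L,q_1,\dots,q_L\}
\]
is left by exactly four edges of the support of $x$, all of value $\frac12$. Thus
\[
0=d(\delta(S_1))=2(s+t),\qquad 0=d(\delta(S_2))=2(s-t),
\]
and $s=t=0$. So $d$ vanishes on all rails, and then on each edge $vv'$ by the degree equation at $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertices}]
Suppose that $G$ is not Hamiltonian. Let $\varphi$ fix the nodes of $H$ and send the nodes $p_i,q_i$ of each ladder to its edge node $e$. Put $c_{ij}=\hat c_{\varphi(i)\varphi(j)}$, with $\hat c$ as in \eqref{eq:cost} and $\hat c_{ww}=0$. Then $c$ satisfies \eqref{eq:metric}. It satisfies \eqref{eq:tour} by \eqref{eq:walk} applied to $\hat c$, since $\varphi$ maps a tour to a closed walk through all nodes of $H$. The map $\varphi$ is the contraction that takes $x$ to $y$, so $c^Tx=\hat c^Ty=N/(N+1)$.

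Suppose now that $G$ is Hamiltonian, and let $c$ be feasible. In each ladder, consider the two zigzags
\[
Z=(a,p_1,q_1,q_2,p_2,\dots,p_L,q_L,b),\qquad
Z'=(e,q_1,p_1,p_2,q_2,\dots,q_L,p_L,e).
\]
Together they use each rail edge once. Both cross every rung, in opposite directions. Choose a cheapest rung $r$ of the ladder. Let $W_{ae}$ follow $Z$ until it has crossed $r$, then cross $r$ back and continue along $Z'$. Define $W_{eb}$ in the same way, with $Z$ and $Z'$ exchanged. These walks go from $a$ to $e$ and from $e$ to $b$. Each of them visits all the nodes $p_i$ and $q_i$, and
\[
c(W_{ae})+c(W_{eb})=c(Z)+c(Z')+2c_r .
\]

In the cycles $T_1$ and $T_2$ of Lemma \ref{lem:H}(i), replace every edge $ae$ by $W_{ae}$ and every edge $eb$ by $W_{eb}$. For each ladder, each cycle contains exactly one of $ae$ and $eb$. So we obtain two closed walks $W_1$ and $W_2$, each visiting all of $V$. Together they traverse each edge $ij$ exactly $2x_{ij}$ times, apart from two extra crossings of each chosen rung. Every ladder has $L$ rungs of value 1, so the chosen rungs cost at most $c^Tx/L$ in total. By \eqref{eq:walk},
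\[
2\le c(W_1)+c(W_2)\le 2\Bigl(1+\frac1L\Bigr)c^Tx ,
\]
that is, $c^Tx\ge L/(L+1)=(2N+1)/(2N+2)$.
\end{proof}

\paragraph{From H-OPT to IH-OPT and OPT.}
The same vertices are hard for the two related problems discussed in \cite{VGMG}. In IH-OPT, the costs must be integers, and the right-hand side of \eqref{eq:tour} is a number $\Delta$, which we regard as part of the input. Take $\Delta=N+1$. If $G$ is Hamiltonian, the optimum is at least $\Delta\cdot\HOPT(x)>N$. Otherwise, for the vector $c$ constructed above, $(N+1)c$ is an integer solution of value $N$.

In OPT, the costs must also make $x$ an optimal solution of the SEP. This extra condition preserves the lower bound of Theorem \ref{thm:vertices}. It preserves the upper bound as well, because for the same $c$ and every $z\in\PSEP$,
\[
c^Tz\ \ge\ \frac{1}{2(N+1)}\sum_{w\in V(H)} z\bigl(\delta(\varphi^{-1}(w))\bigr)\ \ge\ \frac{N}{N+1}=c^Tx .
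\]

\section{Conclusions}\label{sec:conclusions}

The NP-hardness of H-OPT does not need the equivalence of optimization and separation. It follows from a 4-regular graph that has either two complementary Hamiltonian cycles or none. Odd ladders turn the associated point into a vertex, and the price is one detour per ladder, along its cheapest rung. The two cases of Theorem \ref{thm:vertices} differ by an inverse polynomial amount, so our proof does not decide whether $\HOPT(x)$ is hard to approximate within some constant factor larger than one.

\end{document}
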